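\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\ci{\perp\!\!\!\perp}
\def\EE{\mathbb E}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cU{\mathcal U}
\def\wto{\overset{w}{\Rightarrow}}
\def\hto{\overset{\cH}{\longrightarrow}}
\newcommand{\ul}[1]{\langle #1\rangle}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{Latent Variables on Cliques and a Sharp\\ Asymptotic Hammersley-Clifford Theorem}\\}
\end{center}
\begin{center}
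Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
A weak limit of Markov random fields need not be Markov. The asymptotic Hammersley-Clifford theorem of Hitz and Evans excludes this through a condition on the error of the joint density. We remove that condition for uniformly integrable densities by describing all possible limits, on any finite graph and for a scale of convergences ranging from weak to total variation. The limits are exactly the marginals of Markov models with one latent variable for each complete set on which the sequence may oscillate.

We deduce necessary and sufficient conditions on the mode of convergence for the Markov property to be preserved, and find the graph of the limit when it is not. The conditions involve only complete subsets of the graph. On a square lattice, for instance, convergence in cut norm makes a positive limit factorize. We then apply the results to the tails of regularly varying Markov random fields.
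\end{quote}

\section{Introduction}
By the Hammersley-Clifford theorem, a positive density on $\mathbb R^d$ is Markov w.r.t.\ a graph $\cG=(V,E)$ exactly when it is a product of functions on the cliques of $\cG$ \cite{L96}. Neither property is stable under weak convergence. This matters in extreme-value theory, where one models a weak limit but observes the sequence.

Hitz and Evans \cite{HE} gave an asymptotic version of the theorem. Let $\g X_t\wto\g X$ have densities $f_t$ and $f$, with $f$ positive and its marginals bounded. For non-adjacent $i,j$ and $S=V\setminus\{i,j\}$, put
\begin{align}\label{eq:Delta}
\Delta_t=f_t\,f_{t,S}-f_{t,S\cup\{i\}}\,f_{t,S\cup\{j\}},
\end{align}
where subscripts denote marginals. They show that $f$ factorizes if and only if every $\Delta_t$ tends weakly to zero, provided that the same expressions in the errors $f_t-f$ tend weakly to zero. They verify this error condition under dominated pointwise convergence and under $L_2$ convergence.

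Conditional independence is also known to be preserved by convergence in total variation \cite{L24}, by convergence in the topology of information \cite{BG}, and by weak convergence with equicontinuous conditional laws \cite{BSGM}. These criteria treat one statement at a time. They assume control of the joint law, or of conditional laws given the whole conditioning set. They do not use the graph, and they do not describe the limit when they fail.

We measure convergence by a family $\cH$ of subsets of $V$ on which the sequence is not allowed to oscillate. The smallest family gives weak convergence, the largest gives total variation, and the singletons give the cut norm \cite{FK}. In Section~\ref{sec:conv}, we show that the Hitz-Evans criterion for the pair $i,j$ is valid exactly when $\cH$ contains the $(d-2)$-dimensional set $S$.

Far less is needed when the $f_t$ are uniformly integrable and Markov, or Markov up to an error that vanishes in $L_1$. Our main result, Theorem~\ref{thm:main}, states that the limits of such sequences are exactly the densities
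$$f(\g x)=\int F(\g x,\g u)\,d\g u,$$
where $\g u$ has one coordinate for each complete set outside $\cH$, and $F$ is Markov in a natural sense. No error condition is imposed, and $f$ need not be positive, bounded or continuous. The proof uses a representation, established in Section~\ref{sec:rep}, which adapts the limit theory of hypergraphs of Elek and Szegedy \cite{ES}. Coordinates indexed by subsets go back to Aldous \cite{A} and Hoover \cite{H}. In graph limit theory, convergence of edge potentials is used to deduce convergence of their product \cite{LS,KLS}. Here nothing is assumed about potentials, which need not even exist.

Section~\ref{sec:gm} proves the main result and derives two thresholds. The global Markov property passes to the limit if $\cH$ contains the complete subsets of the minimal separators of $\cG$. If the $f_t$ also stay away from zero in probability, the intersections of maximal cliques are enough. For continuous variables both conditions are necessary, and in both cases we determine which pairwise independences survive for an arbitrary $\cH$. Under a moment bound, only the clique marginals need to be checked.

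Extremal graphical models are defined directly on the tail limit \cite{EH,EIS}. They arise from Markov random fields on trees and block graphs under convergence assumptions on conditional laws \cite{S,AS}. Section~\ref{sec:exc} gives a criterion on any connected graph and shows that it remains sharp among regularly varying vectors.

\section{Convergence Along a Complex}\label{sec:conv}
Let $V=\{1,\ldots,d\}$ and let $\mu=\mu_1\times\cdots\times\mu_d$ be a product of $\sigma$-finite Borel measures on $\mathbb R$. The vectors $\g X_t$, $t=1,2,\ldots,$ and $\g X$ have probability densities $f_t$ and $f$ w.r.t.\ $\mu$. Equalities and inequalities between functions hold almost everywhere (a.e.).

A {\em complex\/} is a family $\cH$ of subsets of $V$ that contains $\emptyset$ and is closed under taking subsets. For integrable $h$, let
$$\|h\|_{\cH}=\sup\Big|\int h(\g x)\prod_{e\in\cH}g_e(\g x_e)\,d\mu\Big|,$$
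the supremum being over measurable functions with $|g_e|\leq1$. We call $f$ the {\em $\cH$-limit\/} of $f_t$, written $f_t\hto f$, if $\|\varphi\,(f_t-f)\|_{\cH}\rightarrow0$ for every bounded continuous $\varphi$. This is weak convergence when $\cH=\{\emptyset\}$ and convergence in total variation when $V\in\cH$. When $\cH$ consists of $\emptyset$ and the singletons, it is convergence in {\em cut norm}, i.e., uniform convergence of $\Pr(\g X_t\in A_1\times\cdots\times A_d)$ over Borel sets $A_v$.

We use the box inequality of Gowers \cite{G}. Let the $\mu_v$ be probability measures, $e\neq\emptyset$, and $h$ a bounded function of $\g x_e$. Let $g$ be a product of functions bounded by one, each free of at least one $x_v$ with $v\in e$. Then
\begin{align}\label{eq:box}
\Big|\int hg\,d\mu\Big|^{2^{|e|}}\leq\iint\prod_{\omega\in\{0,1\}^e}h(\g x^\omega)\,d\mu_e(\g x^0)\,d\mu_e(\g x^1),
\end{align}
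where $\g x^\omega=(x_v^{\omega_v})_{v\in e}$. For complex $h$, the factors with $\sum\omega_v$ odd are conjugated. The inequality follows by fixing $\g x_{V\setminus e}$ and applying Cauchy-Schwarz once for each $v\in e$.

\begin{lemma}[Oscillation]\label{le:osc}
If $\mu$ is the Lebesgue measure, $e\notin\cH$ and $h$ is integrable, then $\|h(\g x)\cos(s\prod_{v\in e}x_v)\|_{\cH}\rightarrow0$ as $s\rightarrow\infty$.
\end{lemma}

\begin{proof}
As $\|\cdot\|_{\cH}\leq\|\cdot\|_1$, we may assume that $h$ is the indicator of a bounded box. No member of $\cH$ contains $e$, so (\ref{eq:box}) applies to the uniform law on the box and the function $\exp(\mathrm i s\prod_{v\in e}x_v)$. Its right-hand side is the characteristic function at $s$ of $\prod_{v\in e}(x_v^0-x_v^1)$. This variable has a density, and the Riemann-Lebesgue lemma concludes.
\end{proof}

We can now say which complexes may replace the error condition of \cite{HE} for a given pair.

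\begin{proposition}[The Hitz-Evans Criterion]\label{pro:HE}
Let $S=V\setminus\{i,j\}$, $f_t\hto f$ and $\sup_t\|f_{t,S}\|_\infty<\infty$. If $S\in\cH$, then
$$\Delta_t\,d\mu\wto0\quad\iff\quad X_i\ci X_j\mid\g X_S.$$
If $S\notin\cH$, each implication fails for some Lebesgue densities on $[0,1]^d$ with values in $[1/2,2]$.
\end{proposition}

\begin{proof}
For bounded continuous $a(x_i,x_j)$, let $m_t[a]=\int af_t\,d\mu_id\mu_j$, and define $m[a]$ likewise from $f$. If $S\in\cH$, then $m_t[a]\rightarrow m[a]$ in $L_1(\mu_S)$. These functions are uniformly bounded, so products of two of them also converge in $L_1$. The integrals of the two terms of (\ref{eq:Delta}) against $a(x_i)b(x_j)c(\g x_S)$ are $\int c\,m_t[ab]m_t[1]\,d\mu_S$ and $\int c\,m_t[a]m_t[b]\,d\mu_S$. Each term is thus the density of a finite measure whose Fourier transform converges to that of the corresponding term for $f$. Hence $\Delta_t\,d\mu\wto(ff_S-f_{S\cup\{i\}}f_{S\cup\{j\}})\,d\mu$, which gives the equivalence.

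If $S\notin\cH$, let $c_t=\cos(t\prod_{v\in S}x_v)$ and let $s_v$ be the sign of $x_v-1/2$. By Lemma~\ref{le:osc},
$$1+c_t(s_i+s_j)/4\hto1,\qquad(1+c_ts_i/4)(1+c_ts_j/4)\hto1+s_is_j/32.$$
In the first case, the limit has independent components but $\Delta_t=-c_t^2s_is_j/16$ tends weakly to $-s_is_j/32$. In the second, $\Delta_t=0$ but the conditional independence fails in the limit.
\end{proof}

Oscillating examples of the second kind are well known; see \cite{Su} for a recent use. To get below dimension $d-2$, we must use the independences of a graph jointly. A {\em separation\/} of $\cG=(V,E)$ is a partition $(A,B,S)$ of $V$, with empty parts allowed, such that no edge joins $A$ and $B$. It is {\em pairwise\/} if $|A|=|B|=1$. A density is {\em Markov\/} if $\g X_A\ci\g X_B\mid\g X_S$ for every separation. We call $(f_t)$ {\em asymptotically Markov in mean\/} if, for every separation,
\begin{align}\label{eq:mean}
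\int\big|f_t-f_{t,A\cup S}\,k_t\big|\,d\mu\rightarrow0,\qquad k_t={f_{t,B\cup S}\over f_{t,S}},
\end{align}
with $0/0=0$. We add the word {\em pairwise\/} if only pairwise separations are required. Every sequence of Markov densities satisfies (\ref{eq:mean}). For uniformly bounded $f_{t,S}$, it implies $\Delta_t\rightarrow0$ in $L_1$, so it is more demanding than the notion in \cite{HE}.

Neither $\cH$-convergence nor (\ref{eq:mean}) changes when the $\mu_v$ are replaced by equivalent measures. {\em From now on, each $\mu_v$ is a probability measure.} We call $(f_t)$ {\em contiguous\/} if it is uniformly integrable, and {\em mutually contiguous\/} if moreover
$$\lim_{\eta\downarrow0}\,\limsup_{t\rightarrow\infty}\mu(f_t<\eta)=0.$$
These are Le Cam's notions for the laws of $\g X_t$ and $\mu$, and they depend on $\mu$ only through its null sets. The first holds if the $f_t$ have a common integrable upper bound, and the second if they also have a common positive function as a lower bound.

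\section{Representation of Oscillating Densities}\label{sec:rep}
Let $\cM$ be a family of non-empty subsets of $V$. We equip $\mathbb R^d\times[0,1]^{\cM}$ with the product of $\mu$ and the Lebesgue measure, and write $\EE$ for expectation. A {\em latent density indexed by $\cM$\/} is a probability density $F(\g x,\g u)$ on this space such that $F(\g x,\cdot)$ does not depend on $u_e$ whenever $x_v$ is an atom of $\mu_v$ for some $v\in e$. The last requirement is void for continuous variables.

For $D\subseteq V$, let $\g z_D$ consist of $\g x_D$ and the $u_e$ with $e\subseteq D$. We say that $F$ {\em splits\/} along a partition $(A,B,S)$ if, for some non-negative $\alpha$ and $\beta$,
\begin{align}\label{eq:split}
F=\alpha(\g z_{A\cup S})\,\beta(\g z_{B\cup S}).
\end{align}
We write $\g u_{\cH}$ for the coordinates indexed by members of $\cH$. The variable $u_e$ will record the oscillations that involve all of $\g x_e$. The next lemma is a variant of the Euclidean correspondence principle of \cite{ES} that keeps track of the original coordinates and of atoms.

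\begin{lemma}[Representation]\label{le:rep}
Let $(f_t)$ be contiguous and $\cU$ a free ultrafilter on $\mathbb N$. There is a latent density $F$, indexed by all non-empty subsets of $V$, with the following properties.
\begin{enumerate}[(a)]
\item The law of $(\g x,f_t(\g x))$ under $\mu$ converges weakly along $\cU$ to that of $(\g x,F)$. In particular, $F>0$ if $(f_t)$ is mutually contiguous.
\item $F$ splits along every partition for which (\ref{eq:mean}) holds.
\item If $\cH$ is a complex of subsets of $D\subseteq V$ and $f_{t,D}\hto p$, then $\EE(F\mid\g x_D,\g u_{\cH})=p(\g x_D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em A limit space.} Consider all sequences $g=(g_t)$ of real measurable functions whose laws under $\mu$ are tight. The joint laws of finitely many of them converge along $\cU$, and the limits are consistent. Kolmogorov's theorem realizes them as the laws of variables $\ul g$ on one probability space. The map $g\mapsto\ul g$ commutes a.s.\ with continuous functions of finitely many arguments. Also $\ul g=0$ if $g_t\rightarrow0$ in measure, and $\EE\ul g=\lim_{\cU}\int g_t\,d\mu$ if $g$ is uniformly integrable.

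Let $\widehat F=\ul{(f_t)}$ and let $\g\xi=\ul{\g x}$ come from the constant sequence of coordinates. For a fixed measurable $\varphi$, we have $\ul\varphi=\varphi(\g\xi)$, since $(\g\xi,\ul\varphi)$ has the law of $(\g x,\varphi(\g x))$.

Let $\cA_e$ be generated by the null sets and the $\ul g$ for which every $g_t$ depends only on $\g x_e$. Note that $\cA_\emptyset$ is trivial. For $e\neq\emptyset$, put
$$\cA_e^-=\sigma(\g\xi_e)\vee\bigvee_{e'\subsetneq e}\cA_{e'},\qquad\cA_e^*=\sigma(\g\xi)\vee\bigvee_{e'\not\supseteq e}\cA_{e'}.$$
We claim that every bounded $\cA_e$-measurable $Y$ satisfies
\begin{align}\label{eq:relind}
\EE(Y\mid\cA_e^*)=\EE(Y\mid\cA_e^-).
\end{align}
Let $Y'=Y-\EE(Y\mid\cA_e^-)$. By the monotone class theorem, it suffices to show $\EE(Y'\Pi)=0$ for
$$\Pi=\prod_{v\in V}\varphi_v(\xi_v)\prod_{e'\not\supseteq e}\ul{g_{e'}},$$
where $|\varphi_v|\leq1$ and $|g_{e',t}(\g x_{e'})|\leq1$. The variables $\ul y$, for uniformly bounded sequences $y_t(\g x_e)$, form an algebra generating $\cA_e$. Given $\epsilon>0$, we can thus choose one with $\EE|Y'-\ul y|<\epsilon$.

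Write $\Pi=\ul{(\pi_t)}$, with $\pi_t$ the corresponding product on $\mathbb R^d$. For each $t$, choose a value $\g w_t$ of $\g x_{V\setminus e}$ such that $\pi_t'=\pi_t(\cdot,\g w_t)$ satisfies $|\int y_t\pi'_t\,d\mu_e|\geq|\int y_t\pi_t\,d\mu|$. As $e\cap e'\subsetneq e$ in every factor $g_{e'}$, the variable $\Pi'=\ul{(\pi'_t)}$ is $\cA_e^-$-measurable, so $\EE(Y'\Pi')=0$. Therefore
$$|\EE(Y'\Pi)|\leq\epsilon+|\EE(\ul y\Pi')|\leq2\epsilon,$$
which proves (\ref{eq:relind}).

{\em Coding by uniform variables.} For each non-empty $e$, we choose a countable list $Z_e$ of $\cA_e$-measurable variables. First put $\widehat F$ in $Z_V$. For each partition with $A,B\neq\emptyset$, put $\ul{(f_{t,A\cup S})}$ in $Z_{A\cup S}$ and $\ul{(k_t)}$ in $Z_{B\cup S}$. Both sequences are tight, being non-negative with integrals at most one. Then go through the sets $e$ by decreasing size. The conditional law of $Z_e$ given $\cA_e^-$ is a random element of a standard Borel space. It is thus a.s.\ a function of $\g\xi_e$ and countably many generators of the $\cA_{e'}$, $\emptyset\neq e'\subsetneq e$, and we append these to the lists $Z_{e'}$.

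Now order the sets by increasing size. By (\ref{eq:relind}), the conditional law of $Z_e$ given $\g\xi$ and all earlier lists is a kernel $K_e$ whose arguments are $\g\xi_e$ and $(Z_{e'})_{e'\subsetneq e}$. Suppose that $a$ is an atom of $\mu_v$ with $v\in e$. On $\{\xi_v=a\}$, each generator $\ul g$ of $\cA_e$ equals $\ul{g'}$, where $g'$ is obtained by freezing $x_v$ at $a$ and is tight because $\mu_v(\{a\})>0$. On this event $Z_e$ therefore agrees with an $\cA_e^-$-measurable variable, and we may take $K_e$ to be a point mass there.

Any probability kernel into a standard Borel space is the law of a measurable function of its argument and a uniform variable \cite[Lemma~3.22]{K}. We can thus define recursively
$$y_e=h_e\{\g x_e,(y_{e'})_{e'\subsetneq e},u_e\}$$
so that $(\g x,(y_e))$ has the law of $(\g\xi,(Z_e))$, with $h_e$ constant in $u_e$ wherever $K_e$ is a point mass. Each $y_e$ is a function of $\g z_e$. Let $F$ be the entry of $y_V$ corresponding to $\widehat F$. It depends on $u_e$ only through $y_e$, and $\EE F=1$ by uniform integrability, so it is a latent density.

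{\em The three properties.} Property (a) holds by construction, and its second part follows from $\Pr(F<\eta)\leq\lim_{\cU}\mu(f_t<\eta)$. If (\ref{eq:mean}) holds and $A,B\neq\emptyset$, then $\widehat F=\ul{(f_{t,A\cup S})}\ul{(k_t)}$. So $F$ is the product of an entry of $y_{A\cup S}$ and an entry of $y_{B\cup S}$. This gives (b), which is trivial if $A$ or $B$ is empty.

For (c), take $\varphi$ bounded and continuous, and uniformly bounded sequences $g_{e,t}(\g x_e)$. Then
$$\EE\Big[\{\widehat F-p(\g\xi_D)\}\varphi(\g\xi_D)\prod_{e\in\cH}\ul{g_e}\Big]=\lim_{\cU}\int(f_{t,D}-p)\,\varphi\prod_{e\in\cH}g_{e,t}\,d\mu_D=0.$$
It follows that $\EE(F\mid\g x_D,y_{\cH})=p(\g x_D)$. Since $\cH$ is a complex, $y_{\cH}$ is a function of $(\g x_D,\g u_{\cH})$. Moreover, $F$ is a function of $(\g x_D,y_{\cH})$ and of coordinates independent of $(\g x_D,\g u_{\cH})$. Conditioning on $(\g x_D,\g u_{\cH})$ thus gives the same result.
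\end{proof}

Conversely, latent variables can be replaced by rapidly varying functions of $\g x$. We choose these at random, as in the sampling of hypergraphs in \cite{ES}.

\begin{lemma}[Realization]\label{le:real}
Let $F$ be a latent density indexed by a family $\cM$ disjoint from the complex $\cH$, let $f=\int F\,d\g u$, and let $N$ be a null set of pairs $(\g x,\g u)$. There are measurable maps $\g\gamma_t(\g x)=(\gamma_{t,e}(\g x_e))_{e\in\cM}$ and constants $c_t\rightarrow1$ such that
$$f_t(\g x)=c_tF\{\g x,\g\gamma_t(\g x)\}$$
is a contiguous sequence of probability densities, $f_t\hto f$, and $(\g x,\g\gamma_t(\g x))\notin N$ for a.e.\ $\g x$. If $F>0$, the sequence can be taken mutually contiguous.
\end{lemma}

\begin{proof}
Cut $\mathbb R$ into intervals of length $1/t$. Let $\gamma_{t,e}$ be constant on each resulting cube of $\mathbb R^e$, with independent uniform values over all cubes and all $e$. Write $\EE_\gamma$ for expectation over these values. For fixed $\g x$, the vector $\g\gamma_t(\g x)$ is uniform. So $N$ is a.s.\ avoided for a.e.\ $\g x$, and $H_t(\g x):=H\{\g x,\g\gamma_t(\g x)\}$ satisfies $\EE_\gamma\|H_t\|_1=\EE|H|$ for every integrable $H$.

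We claim that, if $H$ obeys the same restriction at atoms as a latent density,
\begin{align}\label{eq:quasi}
\EE_\gamma\Big\|H_t-\int H\,d\g u\Big\|_{\cH}\rightarrow0.
\end{align}
The left-hand side is subadditive in $H$ and at most $2\EE|H|$. Divide $\mathbb R^d$ according to which coordinates are atoms, approximate $H$ on each part by sums of products, and separate each function of $u_e$ into its mean and a centered part. This reduces the claim to
$$H=\prod_{v\in V}a_v(x_v)\prod_{e\in\cM'}b_e(u_e),\qquad\cM'\subseteq\cM,$$
where $|a_v|,|b_e|\leq1$, $\int b_e=0$, and $a_v$ vanishes at atoms whenever $v$ lies in a member of $\cM'$.

If $\cM'$ is empty, there is nothing to prove. Otherwise $\int H\,d\g u=0$, and we choose $e$ maximal in $\cM'$. No member of $\cH$ and no other member of $\cM'$ contains $e$. Hence $\|H_t\|_{\cH}^{2^{|e|}}$ is bounded by the right-hand side of (\ref{eq:box}) for $h=b_e(\gamma_{t,e})\prod_{v\in e}a_v$. If $x_v^0$ and $x_v^1$ lie in different intervals for all $v\in e$, the $2^{|e|}$ factors are independent and centered. The expectation of the bound is therefore at most $|e|\rho_t$, where $\rho_t$ is the largest mass that the non-atomic part of any $\mu_v$ gives to one interval. As $\rho_t\rightarrow0$, (\ref{eq:quasi}) follows.

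Let $\varphi_1=1,\varphi_2,\ldots$ be $L_1(\mu)$-dense among the functions bounded by one. By (\ref{eq:quasi}),
$$R_t=\sum_k2^{-k}\|\varphi_k(F_t-f)\|_{\cH}$$
has mean tending to zero. By de la Vall\'ee-Poussin's criterion, there is $\Phi\geq0$ with $\EE\Phi(F)<\infty$ and $\Phi(s)/s\rightarrow\infty$ as $s\rightarrow\infty$. If $F>0$, we can also require $\Phi(s)\rightarrow\infty$ as $s\downarrow0$. Markov's inequality provides, for each $t$, a realization that avoids $N$ and satisfies
$$R_t\leq3\EE_\gamma R_t,\qquad\int\Phi(F_t)\,d\mu\leq3\EE\Phi(F).$$
The second bound gives the contiguity statements. The first, with uniform integrability, gives $\|\varphi(F_t-f)\|_{\cH}\rightarrow0$ for every bounded $\varphi$. In particular $\int F_t\,d\mu\rightarrow1$, and we normalize after discarding finitely many terms.
\end{proof}

\section{Limits of Graphical Models}\label{sec:gm}
Fix a graph $\cG=(V,E)$ with set of maximal cliques $\cC$, and a complex $\cH$. Let
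$$\cL=\{e\subseteq V:\ e\text{ is complete in }\cG,\ e\notin\cH\}.$$
We call a non-negative function $F(\g x,\g u)$ {\em Markov\/} if it splits along every separation of $\cG$. Without latent variables, this is the usual notion.

\begin{lemma}[Factorization of Latent Densities]\label{le:fact}
Suppose that a latent density $F$ splits along every pairwise separation. Then $F$ depends on $u_e$ only if $e$ is complete. If moreover $F>0$, then $F=\prod_{C\in\cC}\psi_C(\g z_C)$ for positive functions $\psi_C$.
\end{lemma}

\begin{proof}
For non-adjacent $i$ and $j$, we have $F=\alpha(\g z_{V\setminus\{j\}})\beta(\g z_{V\setminus\{i\}})$. If $i,j\in e$, neither factor involves $u_e$, proving the first statement.

The second follows from the classical M\"obius argument \cite{L96}. Give $x_v$ the support $\{v\}$ and $u_e$ the support $e$. For a base point $\g\zeta^*$ and $\g\zeta=(\g x,\g u)$, write $\log F=\sum_J\eta_J$, where $J$ ranges over sets of coordinates and
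$$\eta_J(\g\zeta_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\log F(\g\zeta_{J'},\g\zeta^*_{(J')^c}).$$
If the supports of the coordinates in $J$ cover non-adjacent $i$ and $j$, then $\log\alpha$ and $\log\beta$ each miss a coordinate of $J$. So $\eta_J=0$ for a.e.\ $(\g\zeta,\g\zeta^*)$, and Fubini's theorem gives one base point that works for all such $J$. Every other $J$ is contained in some $\g z_C$.
\end{proof}

\begin{theorem}[Asymptotic Hammersley-Clifford Theorem with Latent Variables]\label{thm:main}
For any probability density $f$, the following are equivalent.
\begin{enumerate}[(i)]
\item $f$ is the $\cH$-limit of a contiguous sequence that is asymptotically Markov in mean,
\item $f$ is the $\cH$-limit of a contiguous sequence of Markov densities,
\item $f=\int F\,d\g u$ for a Markov latent density $F$ indexed by $\cL$.
\end{enumerate}
The following are also equivalent.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
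\item $f$ is the $\cH$-limit of a mutually contiguous sequence that is pairwise asymptotically Markov in mean,
\item $f$ is the $\cH$-limit of a mutually contiguous sequence of positive densities that factorize w.r.t.\ $\cG$,
\item $f=\int\prod_{C\in\cC}\psi_C(\g z_C)\,d\g u$, where the integrand is a positive latent density indexed by $\cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (iii): take $F$ from Lemma~\ref{le:rep}. It is Markov by (b), so by Lemma~\ref{le:fact} it depends only on the $u_e$ with $e$ complete. By (c) with $D=V$, integrating over all $u_e$ with $e\notin\cH$ gives $f$. Hence $\int F\,d\g u_{\cL}=f(\g x)$ for a.e.\ $\g x$ and a.e.\ $(u_e)_{e\notin\cL}$. By Fubini's theorem, we can freeze $(u_e)_{e\notin\cL}$ at a value for which this identity and the finitely many identities (\ref{eq:split}) still hold a.e. The resulting section is the required latent density.

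(iii) $\Rightarrow$ (ii): apply Lemma~\ref{le:real}, with $N$ the set where one of the identities (\ref{eq:split}) fails. Substituting $\gamma_{t,e}(\g x_e)$ for $u_e$ turns $\g z_D$ into a function of $\g x_D$. So for every separation, $f_t$ is a function of $\g x_{A\cup S}$ times a function of $\g x_{B\cup S}$.

(iv) $\Rightarrow$ (vi): the argument for (i) $\Rightarrow$ (iii) gives a section that splits along the pairwise separations, and it can be chosen positive by (a). Apply Lemma~\ref{le:fact}.

(vi) $\Rightarrow$ (v): apply Lemma~\ref{le:real} and substitute in each $\psi_C$. Finally, (ii) $\Rightarrow$ (i) and (v) $\Rightarrow$ (iv) are immediate.
\end{proof}

The theorem turns questions about limits into questions about $\cG$ and $\cH$. We begin with the mutually contiguous case. Link two distinct maximal cliques when their intersection is not in $\cH$. Let $W_1,\ldots,W_r$ be the unions of the cliques in the connected classes of this relation.

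When the $\mu_v$ have no atoms, we fix functions $s_v(x_v)$ and $s(u_e)$ with values $\pm1$ and mean zero, which we call signs. We also recall that $X_i\ci X_j\mid\g X_R$, for $R=V\setminus\{i,j\}$, is equivalent to
\begin{align}\label{eq:cross}
f(x_i,x_j,\g x_R)\,f(x_i',x_j',\g x_R)=f(x_i,x_j',\g x_R)\,f(x_i',x_j,\g x_R).
\end{align}

\begin{theorem}[Graph of the Limit]\label{thm:two}
Every $f$ satisfying (iv) is positive and of the form $\prod_{l=1}^r\Psi_l(\g x_{W_l})$. In particular, it factorizes w.r.t.\ $\cG$ if
\begin{align}\label{eq:inter}
C\cap C'\in\cH\quad\text{for all distinct }C,C'\in\cC.
\end{align}
If the $\mu_v$ have no atoms and $i\neq j$ lie in a common $W_l$, then some $f$ satisfying (iv) violates (\ref{eq:cross}). Condition (\ref{eq:inter}) is then also necessary for all such limits to factorize w.r.t.\ $\cG$.
\end{theorem}

\begin{proof}
If $e\in\cL$ lies in two maximal cliques, their intersection is not in $\cH$. Each $u_e$ thus occurs in only one class, and the integral in (vi) is a product over the classes.

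For the converse, take a shortest chain of linked cliques $C_0,\ldots,C_m$ with $i\in C_0$ and $j\in C_m$. The sets $e_n=C_{n-1}\cap C_n$ belong to $\cL$. They are distinct, since a repetition would let us shorten the chain. Put $\sigma_0=s_i(x_i)$, $\sigma_n=s(u_{e_n})$ for $1\leq n\leq m$, and $\sigma_{m+1}=s_j(x_j)$. Then
$$\int\prod_{n=0}^m(1+\sigma_n\sigma_{n+1}/2)\,d\g u=1+2^{-m-1}s_i(x_i)s_j(x_j)$$
satisfies (vi) and violates (\ref{eq:cross}). The last statement follows because the union of two distinct maximal cliques contains a non-adjacent pair.
\end{proof}

For continuous variables, weak convergence is therefore enough only if $\cG$ is a disjoint union of cliques. Convergence in cut norm is enough exactly when any two maximal cliques share at most one vertex.

Without mutual contiguity, $F$ may vanish and force distant latent variables to agree, which changes the answer. Let $\partial D$ be the set of vertices outside $D$ that have a neighbor in $D$. A {\em minimal separator\/} is a set $S$ such that $\cG-S$ has at least two components $D$ with $\partial D=S$. We call $\cM\subseteq\cL$ a {\em bridge\/} from $i$ to $j$ if the following holds: whenever a separation has $i\in A$, $j\notin S$ and no member of $\cM$ contained in $S$, the set $B$ contains neither $j$ nor any vertex of a member of $\cM$.

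\begin{theorem}[Limits without Positivity]\label{thm:one}
Let $f$ satisfy (i).
\begin{enumerate}[(a)]
\item If $\cH$ contains every complete subset of every minimal separator, then $f$ is Markov.
\item If $i,j$ are non-adjacent and there is no bridge from $i$ to $j$, then $X_i\ci X_j\mid\g X_{V\setminus\{i,j\}}$.
\end{enumerate}
If the $\mu_v$ have no atoms, both conditions are necessary: when one fails, so does its conclusion for some $f$ satisfying (i).
\end{theorem}

\begin{proof}
Let $F\geq0$ be integrable, Markov and indexed by $\cM\subseteq\cL$. Consider a separation such that $S$ contains no member of $\cM$. Each member, being complete, then meets exactly one of $A$ and $B$. The factors in (\ref{eq:split}) share no latent variable, and Tonelli's theorem gives
\begin{align}\label{eq:clean}
\int F\,d\g u=\bar\alpha(\g x_{A\cup S})\,\bar\beta(\g x_{B\cup S}),
\end{align}
where bars denote integration over the latent variables and $0\cdot\infty=0$. For a density, this means $\g X_A\ci\g X_B\mid\g X_S$.

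(a): by (iii) and (\ref{eq:clean}), the required independence holds whenever $S$ is a minimal separator. We extend it by using the following rule twice. Let $D_1,\ldots,D_m$ be components of $\cG-T$, and let each $\g X_{D_l}$ be independent of the other coordinates given $\g X_{\partial D_l}$. Then $\g X_{D_1\cup\cdots\cup D_m}$ is independent of the other coordinates given $\g X_T$. Indeed, $\partial D_l\subseteq T$, so each $\g X_{D_l}$ is independent of the other coordinates given $\g X_T$, and this property is stable under unions.

Let $D$ be a connected set and $D_1,\ldots,D_m$ the other components of $\cG-\partial D$. Every vertex of $\partial D_l$ has a neighbor in $D$, so $\partial D_l$ is a minimal separator. The rule with $T=\partial D$ shows that $\g X_D$ is independent of the other coordinates given $\g X_{\partial D}$. For an arbitrary separation, apply the rule with $T=S$ to the components of $A$.

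(b): we show by induction on $|\cM|$ that $\int F\,d\g u$ satisfies (\ref{eq:cross}) for every $F$ as above. Since $\cM$ is not a bridge, (\ref{eq:clean}) holds for a separation with $i\in A$ and $j\notin S$, in which $B$ contains $j$ or meets a member of $\cM$. If $j\in B$, we are done, and this covers $\cM=\emptyset$.

Otherwise $i,j\in A$, and the vector $\g w$ of the $u_e$ with $e\cap B\neq\emptyset$ is not empty. For a.e.\ $\g w$, the section of $F$ at $\g w$ is integrable and Markov, with fewer latent variables. By induction, $\bar\alpha(\g x_{A\cup S})\beta(\g x_{B\cup S},\g w)$ satisfies (\ref{eq:cross}). Its second factor involves neither $x_i$ nor $x_j$. For a.e.\ $\g x_R$ with $\bar\beta>0$, that factor is positive for a non-null set of $\g w$ and can be cancelled. So $\bar\alpha$, and hence $\bar\alpha\bar\beta$, satisfies (\ref{eq:cross}) at $\g x_R$. Where $\bar\beta=0$, both sides of (\ref{eq:cross}) vanish.

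{\em Necessity.} For $T\subseteq V$ and $\cM\subseteq\cL$, let $F$ be proportional to the indicator that the signs $s_v(x_v)$, $v\in T$, and $s(u_e)$, $e\in\cM$, all agree. Under its marginal $f$, the common sign of $T$ is random and independent of $\g X_{V\setminus T}$. If $S$ meets $T$ or contains a member of $\cM$, then $F$ splits along the separation $(A,B,S)$, because agreement can be checked separately in $\g z_{A\cup S}$ and $\g z_{B\cup S}$. It also splits if $A$ or $B$ is disjoint from $T$ and from all members of $\cM$.

For (b), take $T=\{i,j\}$ and a bridge $\cM$. By definition of a bridge, one of these two cases always occurs. So $f$ satisfies (iii), but $X_i$ and $X_j$ are dependent given the rest.

For (a), let $e\in\cL$ lie in a minimal separator $S_0=\partial A_0=\partial B_0$, where $A_0,B_0$ are distinct components of $\cG-S_0$. Take $T=A_0\cup B_0$ and $\cM=\{e\}$. If $S$ misses $T$ and does not contain $e$, then $T\cup(e\setminus S)$ is connected and lies on one side of the separation. So $f$ satisfies (iii), but $\g X_{A_0}$ and $\g X_{B_0}$ are dependent given $\g X_{S_0}$.
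\end{proof}

The next statement assumes, as in \cite{HE}, that only the limit is positive.

\begin{corollary}[Positive Limits]\label{cor:pos}
If $f>0$ satisfies (i) and $\cH$ contains every complete set that is not a maximal clique, then $f$ factorizes w.r.t.\ $\cG$. On a triangle-free graph, convergence in cut norm is thus sufficient.
\end{corollary}

\begin{proof}
A complete subset of $\partial\{i\}$ is not maximal, so (\ref{eq:clean}) applies with $A=\{i\}$ and $S=\partial\{i\}$. Hence $f$ splits along all pairwise separations, and Lemma~\ref{le:fact} applies without latent variables.
\end{proof}

\begin{example}[Square Lattice]
Let $\cG$ be a finite square lattice and $f_t\propto\prod_{\{v,w\}\in E}\{1+\frac12\cos(tx_vx_w)\}$ on $[0,1]^d$. Expand the product. To a term containing the edge $\{v,w\}$, apply Lemma~\ref{le:osc} with the complex of all sets that do not contain this edge. We find that $f_t\rightarrow1$ in cut norm, while $\int\cos(tx_vx_w)(f_t-1)\,d\g x\rightarrow1/4$ for every edge. Theorem~\ref{thm:two} and Corollary~\ref{cor:pos} therefore cover sequences for which no edge marginal converges in total variation.

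The $2\times3$ lattice shows that the two thresholds differ. Its middle edge is a minimal separator, so convergence in cut norm preserves the Markov property for mutually contiguous sequences but not for all contiguous ones.
\end{example}

\begin{example}[Contiguity Cannot Be Dropped]
Let $\cG$ be the four-cycle and $f$ any continuous density on $[0,1]^4$. Cut each axis into $t$ equal intervals and draw $n=\lceil t^{3/2}\rceil$ independent points from $f$. Let $f_t$ be the average of the uniform densities on the cubes containing them. There are at most $2^{4t}$ products of unions of intervals, so Hoeffding's inequality and the continuity of $f$ show that $f_t\rightarrow f$ in cut norm, in probability.

Two points share their intervals in both coordinates $2$ and $4$ with probability $O(t^{-2})$. All but an expected fraction $O(t^{-1/2})$ of the points are thus alone over their square in these coordinates. Over such a square, $(X_{t,1},X_{t,3})$ is conditionally uniform on a product set. The same holds with the two pairs exchanged, so (\ref{eq:mean}) holds in probability. For suitable realizations, $f$ is the cut-norm limit of a sequence that is asymptotically Markov in mean, although $f$ was arbitrary.
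\end{example}

So far, convergence has been assumed for the joint density. Under a moment bound, it is enough to assume it on each clique. The proof combines Lemma~\ref{le:rep} with the familiar entropy argument for uniqueness in exponential families \cite{C}.

\begin{proposition}[Convergence of Clique Marginals]\label{pro:local}
Assume (\ref{eq:inter}). Let $(f_t)$ be pairwise asymptotically Markov in mean, with $\sup_t\int(f_t^2+\log^2f_t)\,d\mu<\infty$. Suppose that for each $C\in\cC$, the marginal $f_{t,C}$ has an $\cH_C$-limit $p_C$, where $\cH_C=\{e\in\cH:e\subseteq C\}$. Then $\g X_t$ converges weakly, and the limit has a positive density that factorizes w.r.t.\ $\cG$.
\end{proposition}

\begin{proof}
The moment bound implies mutual contiguity. Fix $\cU$ and take $F$ from Lemma~\ref{le:rep}. By (a), $F$ and $\log F$ are in $L_2$, and by Lemma~\ref{le:fact}, $F=\prod_C\psi_C(\g z_C)$. Each $e\in\cL$ lies in only one maximal clique, so $F'=\int F\,d\g u_{\cL}$ is a product of positive functions of the vectors $\g z_C'=(\g x_C,\g u_{\cH_C})$. Let $f=\EE(F'\mid\g x)$. By Jensen's inequality and $\log s\leq s$, the functions $F'$, $f$ and their logarithms are in $L_2$.

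The terms of the Hoeffding decomposition of $\log F'$ are averages of its mixed differences, so they vanish for sets of coordinates contained in no $\g z'_C$. Hence $\log F'=\sum_C\eta_C(\g z'_C)$ with $\eta_C\in L_2$. By (c), $\EE(F'\mid\g z'_C)=p_C$, and so $\EE(f\mid\g z'_C)=\EE(F'\mid\g x_C)=p_C$. It follows that $\EE\{(F'-f)\log F'\}=0$. Also $\EE\{(F'-f)\log f\}=0$ by definition of $f$. Thus
$$\EE\{(F'-f)(\log F'-\log f)\}=0,$$
which forces $F'=f$. So $\log f=\sum_C\EE(\eta_C\mid\g x_C)$, and $f$ has clique marginals $p_C$.

If another ultrafilter gives $\tilde f$, these two facts imply $\int(f-\tilde f)(\log f-\log\tilde f)\,d\mu=0$, so $\tilde f=f$. By (a) and uniform integrability, $\int\varphi f_t\,d\mu\rightarrow\int\varphi f\,d\mu$ along every free ultrafilter, for all bounded continuous $\varphi$. This is weak convergence.
\end{proof}

On a lattice of any size, the convergence assumed in Proposition~\ref{pro:local} concerns only bivariate densities, and only in cut norm.

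\section{Exceedances of Markov Random Fields}\label{sec:exc}
We now let $\g X$ denote a fixed vector with a Markov Lebesgue density $f_{\g X}$ on $(0,\infty)^d$. Suppose that it is regularly varying with limiting density $\lambda$. For each $k\in V$, the density $f_t^k$ of $t^{-1}\g X\mid X_k>t$ then converges weakly to a density $f^k\propto\lambda$ on
$$R_k=\{\g y\in(0,\infty)^d:y_k>1\}.$$
As $R_k$ is a product set, every $f_t^k$ is Markov. Engelke and Hitz \cite{EH} define an extremal graphical model by the pairwise Markov property of all the $f^k$, so Section~\ref{sec:gm} tells us when the tail of $\g X$ is such a model. We take for $\mu$ any product probability measure equivalent to the Lebesgue measure on $R_k$.

One might hope that regular variation lowers the threshold, since all terms of the sequence now come from a single density. It does not.

\begin{corollary}[Tails of Markov Random Fields]\label{cor:tail}
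Let $\cG$ be connected. Consider the vectors $\g X$ as above such that, for every $k$, the sequence $(f_t^k)$ is mutually contiguous and $f_t^k\hto f^k$. The densities $f^k$ factorize w.r.t.\ $\cG$ for all these vectors if and only if (\ref{eq:inter}) holds.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:two}. For necessity, root a spanning tree of $\cG$ at $1$ and write $w^-$ for the parent of $w$. With $\kappa$ the standard log-normal density, put
$$q(\g x)=(1+x_1)^{-2}\prod_{w\neq1}x_{w^-}^{-1}\,\kappa(x_w/x_{w^-}).$$
Then $t^{d+1}q(t\g y)$ increases to the function $\lambda_0(\g y)$ obtained by replacing the first factor with $y_1^{-2}$. The integral of $\lambda_0$ over $R_k$ is the mean of a product of independent log-normal variables, and is finite.

Suppose that $e=C\cap C'\notin\cH$ for distinct $C,C'\in\cC$. Choose $v\in e$ and non-adjacent $i\in C$, $j\in C'$. Let $a_w(\g x)=x_w/(x_w+x_v)$, $\pi(\g x)=\prod_{w\in e}x_w$, and
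$$f_{\g X}=c\,q\,(1+\tfrac12a_i\cos\pi)(1+\tfrac12a_j\cos\pi),$$
with $c$ a normalizing constant. This density is positive and factorizes w.r.t.\ $\cG$. At $\g x=t\g y$, with $s=t^{|e|}$, the product of the last two factors is
$$1+\tfrac18a_ia_j+\tfrac12(a_i+a_j)\cos\{s\pi(\g y)\}+\tfrac18a_ia_j\cos\{2s\pi(\g y)\},$$
where the $a_w$ are evaluated at $\g y$. Let $\lambda=c\lambda_0(1+a_ia_j/8)$. By dominated convergence and Lemma~\ref{le:osc},
$$\big\|\varphi\,\{t^{d+1}f_{\g X}(t\,\cdot)-\lambda\}\big\|_{\cH}\rightarrow0$$
w.r.t.\ the Lebesgue measure on each $R_k$, for every bounded measurable $\varphi$, as $t\rightarrow\infty$ through real values. So $\g X$ is regularly varying and $f_t^k\hto f^k\propto\lambda$. The bounds $cq(\g y)/4\leq t^{d+1}f_{\g X}(t\g y)\leq9c\lambda_0(\g y)/4$, for $t\geq1$, give mutual contiguity. Finally, $\lambda_0$ is positive and satisfies (\ref{eq:cross}), whereas $1+a_ia_j/8$ does not. Hence $f^k$ does not factorize w.r.t.\ $\cG$.
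\end{proof}

The results also apply to the censored exceedances of \cite{HE}, whose base measure has an atom at zero in each coordinate. Theorem~\ref{thm:main} shows that $u_e$ has no effect once a coordinate in $e$ is censored. The graphs used there are decomposable, so the minimal separators are complete and Markov densities factorize \cite{L96}. Suppose that the censored sequence is contiguous and asymptotically Markov in mean. By Theorem~\ref{thm:one}, its $\cH$-limit then factorizes as soon as $\cH$ contains the minimal separators. Neither pointwise convergence of the densities nor positivity of the limit is required.

Two questions remain open here. The counterexamples in Theorem~\ref{thm:one} vanish on sets of positive measure, and we do not know whether the bridge condition stays necessary when the limit is required to be positive. We also have no description of the limits without contiguity, where the four-cycle shows that sets that are not complete can carry dependence.

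\end{document}
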